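# A Divide and Conquer Counterexample to the Low-Degree Conjecture for Graphs of Density $n^{-a}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Limits on the efficient recovery of small clusters are commonly inferred from the low-degree conjecture. It predicts that a symmetric random graph whose low-degree moments match those of an Erdős–Rényi graph cannot be efficiently distinguished from one after noise is added. Known counterexamples, at density $1/2$, either need quasi-polynomial time or reach only polylogarithmic degree. We show that at every density $q=n^{-a}$, $0<a<1$, the prediction fails up to the largest possible exponent. For every fixed $\eta>0$ and noise rate $\varepsilon<1$, we construct an efficiently samplable, permutation-invariant random graph that agrees exactly with $G(n,q)$ on every set of $n^{2-a-\eta}$ pairs. A polynomial-time algorithm distinguishes it from $G(n,q)$ after each pair is resampled with probability $\varepsilon$. Agreement on $3n^{2-a}$ pairs would make this statistically impossible. The same construction gives a model with the same marginals of this order as the blockmodel with one cluster and $p=\kappa q$, $\kappa>1$ fixed, in which a cluster of size $n^{a+\eta}$ is recovered exactly in polynomial time.

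## 1. Introduction

A basic question in graph clustering is how small a cluster an efficient algorithm can find. Suppose that edges appear with probability $p$ inside a cluster of size $K$ and with probability $q$ elsewhere, where $p/q>1$ is constant. Exhaustive search succeeds once $Kq$ is of order $\log n$, whereas convex and spectral methods need $K^2q$ to be of order $n$ (Chen & Xu, 2016). Ailon et al. (2013) and Yang & Xu (2015) reach smaller clusters when most nodes lie in large ones. The latter contract easily found groups into "super nodes", join these in a "fused graph", and use the resulting "high confidence nodes" to finish the clustering.

When there are no large clusters to exploit, a main source of evidence for hardness is the failure of low-degree polynomials (Hopkins & Steurer, 2017; Schramm & Wein, 2022; Sohn & Wein, 2025). This evidence is routinely applied to graphs of density $n^{-a}$ (e.g., Dhawan et al., 2025). Its formal basis is the *low-degree conjecture* of Hopkins (2018). For graphs, the conjecture says that if a permutation-invariant distribution looks like $G(n,q)$ to polynomials of degree $(\log n)^{1+\Omega(1)}$, then no polynomial-time test separates the two after a constant fraction of the pairs is resampled. More generally, failure at degree $D$ is taken to indicate a running time of about $e^{D}$ (Wein, 2025). As in these applications, we allow $q$ to depend on $n$.

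Several counterexamples are known. Holmgren & Wein (2021) show that symmetry and the choice of noise matter. For $G(n,1/2)$, Buhai et al. (2025) reach degree $n^{\Omega(1)}$ with a quasi-polynomial-time test, and Mao (2026) reaches any fixed power of $\log n$ with a polynomial-time test. Jia & Vijayaraghavan (2026) obtain polynomial degree and polynomial time, but their null distribution does not have independent coordinates. Positive results hold in restricted settings (Hsieh et al., 2026; Chen & Li, 2026). These works leave open whether symmetry, noise, a product null and a lower bound at *polynomial* degree together rule out polynomial time.

We show that they do not, at any density $n^{-a}$ with $0<a<1$. The degree in our example is within a factor $n^{\eta}$ of the number of edges, the moments match exactly, and the noise rate can be any constant below one. The construction can also make a small cluster efficiently recoverable without changing any low-degree moment of the blockmodel. Our distributions are specially designed, so we obtain no new algorithm for the ordinary blockmodel. We do not treat constant density, bounded average degree or adversarial noise.

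The algorithm follows the outline of Yang & Xu (2015), with rare subgraphs as the super nodes. The use of Reed–Solomon list decoding against the conjecture is due to Buhai et al. (2025). The use of rare subgraphs to recognize nodes is due to Barak et al. (2019), who match correlated graphs this way in quasi-polynomial time. Our main new ingredient is a family of rare subgraphs that gives names to $n^{1-\eta}$ nodes, tolerates any constant noise rate, and can be searched for in polynomial time.

**Notations.** We write $v(J)$ and $e(J)$ for the numbers of nodes and edges of a graph $J$, and put
$$\psi(J)=v(J)-a\,e(J).$$
Thus $G(n,n^{-a})$ contains about $n^{\psi(J)}$ embeddings of $J$ in expectation. The indicator vector of a set $U$ is $\mathbf 1_U$. Logarithms are natural, $n$ is sufficiently large, and "w.h.p." means with probability $1-o(1)$.

## 2. Divide and Conquer under Limited Independence

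We first define the model, and then describe how the graph is generated and decoded.

### 2.1. The $D$-wise Blockmodel

Fix $a\in(0,1)$ and $\kappa>1$, and let $q=n^{-a}$ and $p=\kappa q$.

**Definition 1.** *A random pair $(\mathcal K,G)$ is a $D$-wise blockmodel with cluster size $K$ if*

1. *each node belongs to $\mathcal K$ independently with probability $K/n$, and*
2. *given $\mathcal K$, any $D$ edge indicators of $G$ are independent, with mean $p$ for pairs inside $\mathcal K$ and mean $q$ for other pairs.*

*It is symmetric if its law is invariant under permutations of the nodes.*

For $D=\binom n2$ this is the ordinary blockmodel with one cluster among outliers. For $K=0$ it says that $G$ agrees with $G(n,q)$ on every $D$ pairs.

The algorithm observes only the *$\varepsilon$-noisy graph* $G'$. It is obtained by resampling each pair of $G$ from $\mathrm{Bernoulli}(q)$, independently with probability $\varepsilon$. We denote its adjacency matrix by $\mathbf A$ and put $\delta=(1-\varepsilon)(p-q)$. Given $\mathcal K$, the edges of $G'$ are again $D$-wise independent, with means $q+\delta$ and $q$.

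### 2.2. Intuition

If the nodes had known names, we could write an error-correcting code with $D$-wise independent symbols onto the edges. Symmetry removes the names, so they must be read from the graph itself. We cannot insert conspicuous markers, since low-degree polynomials would count them.

We use markers that $G(n,q)$ already contains. A graph $B$ with $\psi(B)\approx1$ occurs about once at each node. A chain of such graphs, glued at single nodes, still has $\psi\approx1$, so its copies can be listed one link at a time. Closing the chain into a ring lowers $\psi$ to about zero. A given ring therefore occurs about once in the whole graph, and its sequence of links serves as a name.

Noise destroys a ring with $h$ nodes except with probability $e^{-O(h)}$. However, there are $s^{\Omega(s)}$ suitable links on $s$ nodes. Taking $s$ to be a large constant gives $n$ different rings with $h$ an arbitrarily small multiple of $\log n$. All losses of the form $e^{O(h)}$ are then small powers of $n$, which list decoding can absorb.

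### 2.3. Algorithm

Decreasing $\eta$ only strengthens our results, so assume $\eta<\min\{a,1-a\}/2$. Set
$$\ell=\lceil 2/a\rceil,\qquad \Delta=\ell+2,\qquad c=\min\{a/4,\,1-a\},\qquad \theta=\min\Big\{\frac c6,\ \frac{\eta}{50\ell(6\ell+2)}\Big\},$$
$$\omega=n^{25\ell\theta},\qquad D=\lceil n^{2-a-\eta}\rceil,\qquad k=2\ell D+n .$$
Then $\ell\ge3$, $D\ge n^{1+\eta}$, and
$$\omega^{6\ell+2}\le n^{\eta/2}.\tag{1}$$

**Names.** Theorem 1 below provides rooted graphs $H_w$, $w\in\mathbb Z_n$, called *patterns*. A *copy* in a graph is a pair $(w,\phi)$, where $\phi$ is an injective map sending the edges of $H_w$ to edges of that graph. Its *name* is $w$, and its *root* is the image of the root of $H_w$. Two copies *conflict* if they have the same name or share a node. In particular, every copy conflicts with itself.

We apply Theorem 1 with $C_0=2\kappa$, and with $\gamma$ small enough that the pattern size $h$ satisfies
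$$(1-\varepsilon)^{\ell(2\Delta h+1)}\ge n^{-\theta}.\tag{2}$$

**The code.** Let $b$ be the power of two in $[1/q,2/q)$. Let $\mathbb F$ be the field with $b^\ell\ge n^2$ elements, identified as a set with $\mathbb Z_b^\ell$. The digits of $y\in\mathbb F$ are $y_1,\dots,y_\ell$. Fix a set $X\subset\mathbb F$ of size $N=\lfloor n^2/b\rfloor=\Theta(n^2q)$ and an injection $\iota:X\times\mathbb Z_b\to\mathbb Z_n^2$.

A *position* is a triple $(x,j,d)\in X\times[\ell]\times\mathbb Z_b$. Given a shift $\sigma\in(\mathbb Z_n^2)^\ell$, its *address* is the ordered pair of names $\iota(x,d)+\sigma_j$. Define $q_0$ by
$$(1-q/2)(1-q_0)^{2\ell}=1-q,$$
so that $bq_0\ge1/(4\ell)$.

**Algorithm 1** Generate the Graph

1. Draw $\mathcal K$ and, independently, $G_1\sim G(n,q/2)$. List the copies in $G_1$ and greedily choose a maximal conflict-free family. Use the empty family if the listing aborts. Let $\mathcal W$ be its set of names, and let $u_w$ be the root named $w$.
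2. Call a position *open* if its address consists of two distinct names in $\mathcal W$. Choose $\sigma$ to maximize the number of $(x,y)\in X\times\mathbb F$ for which all $\ell$ positions $(x,j,y_j)$ are open.
3. For $0\le w<n$, let $M_w=1$ if $w\in\mathcal W$ and $u_w\in\mathcal K$, and let $M_w=0$ otherwise. Draw independent uniform $\xi_i\in\mathbb F$ and set
$$f(t)=\sum_{i<2\ell D}\xi_it^i+t^{2\ell D}\sum_{w<n}M_wt^w .$$
4. For each $(x,j)$, draw $T_{x,j}\subseteq\mathbb Z_b$ by including elements independently with probability $q_0$. Let $S_{x,j}=T_{x,j}+f(x)_j-\min T_{x,j}$, or $S_{x,j}=\emptyset$ if $T_{x,j}=\emptyset$. Position $(x,j,d)$ holds the bit $\mathbf 1[d\in S_{x,j}]$.
5. Give the bit of each open position with address $(w,w')$ to the pair $\{u_w,u_{w'}\}$. Each pair receives at most $2\ell$ bits. Add fresh $\mathrm{Bernoulli}(q_0)$ bits until every pair has exactly $2\ell$. Let $G_2$ consist of the pairs holding a one.
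6. Let $G_3$ contain each pair inside $\mathcal K$ independently with probability $(p-q)/(1-q)$. Put $G=G_1\cup G_2\cup G_3$, and apply a uniformly random permutation to $(\mathcal K,G)$.

For a node set $U$ and a number $m$, define
$$\Phi_m(U)=\Big\{v:\sum_{u\in U\setminus\{v\}}(A_{uv}-q)\ge\delta m/2\Big\}.$$

**Algorithm 2** Test and Cluster

1. *Create super nodes.* List the copies in $G'$, and report "null" if the listing aborts. Let $\Lambda_0$ be the set of their (name, root) pairs. Obtain $\Lambda$ by discarding every name and every node that occurs in more than $\omega^2$ pairs of $\Lambda_0$.
2. *Build the fused graph.* Join names $w,w'$ if $A_{uu'}=1$ for some $(w,u),(w',u')\in\Lambda$.
3. *Decode.* For each shift $\sigma$, let $Y_{x,j}$ be the set of $d$ for which the address of $(x,j,d)$ is joined. Discard each $x$ having some $|Y_{x,j}|>\omega^6$. Form all points $(x,y)$ with $x$ remaining and $y_j\in Y_{x,j}$ for every $j$. Find all polynomials of degree at most $k$ through at least $N/\omega$ of these points.
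4. *Test.* Report "planted" if some polynomial was found, and "null" otherwise.
5. *Construct high confidence nodes (if $K>0$).* For each polynomial found, read off its coefficients $M_w$ and let $U=\{u:(w,u)\in\Lambda_0,\ M_w=1\}$. Among all sets $W=\Phi_m(U)$ with $m\in[n]$, select one satisfying
$$|W|\le1.01K,\qquad \sum_{u,v\in W,\ u\ne v}(A_{uv}-q)\ge0.99\,\delta K^2.\tag{3}$$
6. *Recover the cluster.* Apply $\Phi_K$ to $W$ a total of $\lceil\log_2n\rceil$ times, and return the result.

## 3. Theoretical Analysis

We first state the properties of the patterns, and then the guarantees of the two algorithms. All proofs are in the appendix.

### 3.1. Super Nodes with Names

Call a random graph $\Gamma$ on $n$ nodes *$C_0$-sparse* if $\Pr(F\subseteq\Gamma)\le(C_0q)^{|F|}$ for every set $F$ of at most $\log^2n$ pairs.

**Theorem 1.** *Fix $C_0\ge1$, and let $a$ and $\theta$ be as above. For every sufficiently small constant $\gamma>0$, one can construct in polynomial time $n$ patterns, each with $h\le2\gamma\log n$ nodes and at most $\Delta h$ edges, with the following properties.*

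*(i) In a $C_0$-sparse graph, the expected number of copies is at most $n^{1+2\theta}$. A polynomial-time procedure either lists them all or aborts, and it aborts with probability $o(1)$.*

*(ii) In a $C_0$-sparse graph, for each node $u$, the expected number of ordered conflicting pairs of copies whose first member has root $u$ is at most $n^{6\theta}$.*

*(iii) In $G(n,q/2)$, w.h.p. every maximal conflict-free family of copies has at least $n^{1-11\theta}$ members.*

**Remark.** Parts (i) and (ii) use only small marginals. They therefore apply to the output of Algorithm 1, despite its global dependencies.

### 3.2. Performance Guarantees

**Theorem 2.** *Fix $a\in(0,1)$, $\eta>0$ and $\varepsilon\in[0,1)$, and let $q=n^{-a}$. Let $P$ be the law of the graph generated by Algorithm 1 with $K=0$. Then:*

*(i) $P$ is permutation-invariant and agrees with $G(n,q)$ on every set of at most $n^{2-a-\eta}$ pairs.*

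*(ii) Algorithm 2 reports "planted" w.h.p. on the $\varepsilon$-noisy version of $P$, and reports "null" w.h.p. on $G(n,q)$.*

**Remark.** By (i), every polynomial of degree at most $n^{2-a-\eta}$ has the same expectation under the two distributions. The low-degree advantage is thus exactly zero. The next result shows that the exponent $2-a$ cannot be increased, even for tests with unlimited running time and no noise.

**Proposition 1.** *If a random graph agrees with $G(n,q)$ on every set of $D\ge3n^2q$ pairs, then its total variation distance from $G(n,q)$ is at most $(e/3)^D$.*

We now turn to clustering.

**Theorem 3.** *Fix $a\in(0,1)$, $\kappa>1$, $\eta>0$ and $\varepsilon\in[0,1)$. Let $q=n^{-a}$, $p=\kappa q$ and $n^{a+\eta}\le K\le n$. Algorithm 1 generates a symmetric $D$-wise blockmodel with $D\ge n^{2-a-\eta}$. Given the $\varepsilon$-noisy graph and the parameters, Algorithm 2 returns exactly $\mathcal K$ w.h.p.*

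**Remark.** Every estimator of degree at most $D/2$ has the same mean squared error in this model as in the ordinary blockmodel. The lower bounds of Sohn & Wein (2025) for $K\le n^{(1+a)/2-\Omega(1)}$ therefore carry over up to that degree. Nevertheless, efficient recovery here reaches the exponent $a$, which is the information-theoretic exponent of the ordinary model. When $a+\eta<1/2$, the cluster may have size $o(\sqrt n)$.

### 3.3. Complexity

We assume that the numerical parameters can be evaluated and that coins of the stated biases are available. We use the following result.

**List decoding** (Guruswami & Sudan, 1999). *Given $M$ distinct points in $\mathbb F^2$ and $\tau>\sqrt{kM}$, all polynomials of degree at most $k$ through at least $\tau$ of the points can be found in time polynomial in $M$ and $|\mathbb F|$.*

In Step 3 of Algorithm 2 we have $M\le N\omega^{6\ell}$ and $k=O(Nn^{-\eta})$. By (1), $kM=o(N^2/\omega^2)$, so the result applies. There are $n^{2\ell}$ shifts, and $|\mathbb F|=n^{O(1)}$. Together with Theorem 1(i), this shows that both algorithms run in polynomial time. The exponent depends on $a,\eta,\varepsilon,\kappa$ and is very large.

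## Appendix

### A. Proof of Theorem 1

The accounting by $\psi$ follows Shelah & Spencer (1988). We also use a standard switching argument (see Wormald, 1999) and the packing argument of Bollobás (1988). Put $\beta=1/a-1>0$.

**Lemma 1 (Links).** *Let $s$ be sufficiently large, and let $m$ be an integer such that $g=s-1-am$ satisfies $|g|\le a/16$. There are at least $s^{\beta s/2}$ simple graphs on $\mathbb Z_s$, called links, with the following properties. Each has $m$ edges, has maximum degree at most $\Delta$, and contains the cycle $0,1,\dots,s-1$. Each of its proper connected subgraphs $J$ with at least one edge has $\psi(J)\ge1+c$.*

*Proof.* Asymptotics in this proof refer to $s\to\infty$. Start with the cycle and let $T=2(m-s)=(2\beta+o(1))s$. Give node $i$ exactly $\lfloor(i+1)T/s\rfloor-\lfloor iT/s\rfloor$ half-edges. An arc of $v$ nodes then has within one of $vT/s$ half-edges. Match the half-edges uniformly at random to form *chords*. The resulting multigraph has $m$ edges and maximum degree at most $\Delta$.

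Let $I$ be a proper nonempty set of $v$ nodes. Suppose it consists of $r$ arcs and that $z$ chords leave it. It spans at most
$$v-r+\tfrac12(vT/s+r-z)=\frac{mv}{s}-\frac{r+z}{2}$$
edges. Every subgraph $J$ with node set $I$ therefore satisfies
$$\psi(J)\ge(1+g)\frac vs+\frac{a(r+z)}2.\tag{4}$$
The right side is at least $1+a/4$ if $v\ge(1-a/8)s$, or if $r+z\ge4/a$. For a constant $v_0$, call $I$ *bad* if
$$v_0\le v<(1-a/8)s\qquad\text{and}\qquad r+z<4/a.$$

*With probability $1-o(1)$ there is no bad set, if $v_0=v_0(a)$ is large.* There are $O(s^{8/a})$ sets with fewer than $4/a$ arcs. Fix one in the stated size range. Its number $t$ of half-edges satisfies $\beta v\le t\le(1-a/16)T$. Reveal the partners of its unmatched half-edges one at a time.

If $t\le\sqrt s$, make $j=\lfloor\beta v_0/2\rfloor$ steps. Each partner lies in $I$ with conditional probability $O(s^{-1/2})$. Hence $\Pr(z<4/a)=O(s^{-(j-4/a)/2})$, which is $o(s^{-8/a})$ for large $v_0$.

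If $t>\sqrt s$, make $\lfloor\sqrt s/2\rfloor$ steps. Each partner lies outside $I$ with conditional probability at least $a/20$, so $\Pr(z<4/a)=e^{-\Omega(\sqrt s)}$. A union bound proves the claim.

*With probability $\Omega(1)$ there is no cycle shorter than $v_0$.* Loops and double edges count as short cycles. There are $O(s^j)$ possible short cycles with $j$ chords, each present with probability $O(s^{-j})$. So at least half of all matchings have at most $i_0$ short cycles, for some constant $i_0$.

Let $\mathcal M_i$ be the set of matchings with exactly $i$ short cycles, where $1\le i\le i_0$. In such a matching, choose a chord $xy$ on a short cycle. All but $O(1)$ chords $x'y'$ lie on no short cycle and are at distance more than $v_0$ from $xy$. For any such chord, replace $xy,x'y'$ by $xx',yy'$.

A newly created short cycle would have to use both new chords and an old short path from $x'$ to $y'$. This contradicts the choice of $x'y'$. The switch therefore reduces the number of short cycles.

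The old matching is determined by the new one and the pair $(x,y)$. These two half-edges are still within distance $v_0$, which leaves $O(s)$ possibilities. Double counting gives $|\mathcal M_i|=O(\sum_{j<i}|\mathcal M_j|)$, and the claim follows by induction on $i$.

A constant fraction of the matchings thus have neither a bad set nor a short cycle. Consider one of them and a subgraph $J$ as in the statement. If $v(J)<v_0$, then $J$ is a tree and $\psi(J)\ge2-a$. If $v_0\le v(J)<s$, then (4) gives $\psi(J)\ge1+a/4$. If $v(J)=s$, then $J$ misses an edge and $\psi(J)\ge1+g+a$. Each bound is at least $1+c$.

Finally, there are $(T-1)!!=s^{(\beta+o(1))s}$ matchings, and each simple graph arises from at most $(\Delta!)^s$ of them. ∎

**Construction of the patterns.** There are arbitrarily large pairs $(s,m)$ with $g\in[0,\theta]$, and also with $g\in[-\theta,0]$. For rational $a$ we can take $g=0$. For irrational $a$ this follows from the density of its multiples modulo one. Fix one pair of each kind, large enough for Lemma 1 and with $\log s\ge2/(\beta\gamma)$.

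Form a sequence $(s_i,m_i)$, $i=1,\dots,L$, from these two pairs. Choose the second kind when the current sum of the $g_i$ is nonnegative, and the first kind otherwise. Stop as soon as $\sum_i s_i\ge\gamma\log n$. All partial sums of the $g_i$ lie in $[-\theta,\theta]$, so every cyclic interval has sum at least $-3\theta$.

Choose a link of type $(s_i,m_i)$ for each $i$. Identify node $1$ of each link with node $0$ of the next, cyclically, and call the identified nodes *joints*. Root the ring at its first joint. There are at least $\prod_i s_i^{\beta s_i/2}\ge n$ sequences of links. The first $n$ of them define the patterns.

Every pattern $H$ has the same number $h\le2\gamma\log n$ of nodes and the same number of edges. Its maximum degree is at most $2\Delta$, and
$$|\psi(H)|=\Big|\sum_i g_i\Big|\le\theta.$$
Call a connected subgraph of $H$ *nearly whole* if it contains every joint and contains all but at most $2/c$ links in full.

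**Lemma 2.** *Every nonempty connected subgraph $J$ of a pattern has $\psi(J)\ge-3\theta$. If $J$ is not nearly whole, then $\psi(J)\ge1-3\theta$.*

*Proof.* A single node has $\psi=1$. Otherwise, split the edges of $J$ in each link into connected *pieces*. Each piece contains at most two joints, and each joint lies in at most two pieces. Linked through their shared joints, the pieces form a path or a cycle. In the cycle case there is exactly one piece in each link, and $J$ contains every joint.

Let $\Sigma$ be the sum of $\psi-1$ over the pieces. Then $\psi(J)=1+\Sigma$ in the path case and $\psi(J)=\Sigma$ in the cycle case.

Suppose $d$ pieces are not full links. Each contributes at least $c$ to $\Sigma$, by Lemma 1. The full links form at most $d+1$ cyclic intervals. As $\theta\le c/6$,
$$\Sigma\ge dc-3\theta(d+1)\ge dc/2-3\theta .$$
This proves the first claim. It also shows that $\psi(J)<1-3\theta$ requires the cycle case with $d<2/c$, in which $J$ is nearly whole. ∎

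Below, $C$ denotes constants depending only on $a$ and $C_0$, and not on the link sizes. We take $\gamma$ small enough that each of the finitely many factors $C^h$ that occur is at most $n^{\theta/2}$.

**Proof of (i).** The expected number of copies is at most $n\cdot n^{\psi(H)}C^h\le n^{1+2\theta}$.

To list them, embed the links of each pattern in order. Extend every partial embedding by exhaustive search, in time $n^{O(\max_i s_i)}$. The union of the first $i<L$ links has $\psi\le1+\theta$. So the expected total number of partial embeddings is at most $n^{2+2\theta}$. Abort if their number exceeds $n^3$, which has probability $o(1)$ by Markov's inequality.

**Proof of (ii).** There are at most $n\cdot n^{h-1}$ possible first copies $(w,\phi)$ with root $u$. Fix one, with image graph $F$.

For a possible second copy $(w',\phi')$, let $J\subseteq H_{w'}$ consist of the nodes and edges that $\phi'$ maps to nodes and edges of $F$. Write $\mathrm{emb}(J,F)$ for the number of embeddings of $J$ in $F$. At most $\mathrm{emb}(J,F)\,n^{h-v(J)}$ maps $\phi'$ produce a given $J$. Both copies are present with probability at most $C^hq^{2e(H)-e(J)}$. The required expectation is therefore at most
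$$C^hn^{2\theta}\max_{w,\phi}\sum_{w',J}\mathrm{emb}(J,F)\,n^{-\psi(J)}.\tag{5}$$

Each pattern has at most $C^h$ subgraphs. If $J$ has $r$ components, then $\mathrm{emb}(J,F)\le h^r(2\Delta)^h$, by embedding a spanning forest. We split the sum into three parts.

If $J$ is empty, a conflict forces $w'=w$. This contributes $1$.

If $J$ is nonempty and has no nearly whole component, Lemma 2 bounds its term by $C^hh\,n^{-1+3\theta}$. Summing over the $n$ names and over $J$ gives at most $C^hh\,n^{3\theta}$.

Otherwise $J$ has exactly one nearly whole component, because such a component contains every joint. Its term is at most $C^hh\,n^{3\theta}$. Only $C^hn^{o(1)}$ names $w'$ admit such an embedding, since $w'$ is determined by the following data:

- The locations and identities of its at most $2/c$ incomplete links. There are $O(L^{2/c})=n^{o(1)}$ choices.
- The images in $F$ of the cycles $0,1,\dots,s_i-1$ of its other links. Their union does not depend on $w'$ and has at most $2/c+1$ components, so there are at most $h^{2/c+1}(2\Delta)^h$ choices.
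- The images of the chords of those links. These form a subset of the edges of $F$, so there are at most $2^{\Delta h}$ choices.

Hence (5) is at most $C^hn^{5\theta+o(1)}\le n^{6\theta}$.

**Proof of (iii).** In $G(n,q/2)$, let $Z$ count the copies and $Y$ the ordered conflicting pairs. Let $\nu$ be the largest size of a conflict-free family. We have $\mathbb EZ\ge n^{1+\psi(H)}C^{-h}\ge n^{1-2\theta}$, and (ii) gives $\mathbb EY\le n^{1+6\theta}$.

Turán's theorem gives $\nu\ge Z^2/Y$, with $0/0=0$. By Cauchy–Schwarz,
$$\mathbb E\nu\ge(\mathbb EZ)^2/\mathbb EY\ge n^{1-10\theta}.$$
Changing the edges at one node changes $\nu$ by at most one. Since $\theta<1/40$, Azuma's inequality for node exposure gives $\nu\ge n^{1-10\theta}/2$ w.h.p.

Any copy conflicts with at most $h+1$ members of a conflict-free family. So every maximal family has at least $\nu/(h+1)\ge n^{1-11\theta}$ members. ∎

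### B. Proof of Theorem 2

The next two lemmas hold for every $K$, including $K=0$. The success of Algorithm 2 does not depend on the labeling of the nodes, so we analyze it before the final permutation.

**Lemma 3.** *Algorithm 1 generates a symmetric $D$-wise blockmodel.*

*Proof.* Condition on $\mathcal K$ and $G_1$. This fixes the roots, the shift and all $M_w$. Any $D$ pairs of nodes receive bits from at most $2\ell D$ values of $x$. As in secret sharing (Shamir, 1979), the corresponding values $f(x)$ are independent and uniform, because a Vandermonde matrix is invertible.

For these $x$, the translations $f(x)_j-\min T_{x,j}$ are therefore independent and uniform, even given all the sets $T_{x,j}$. A translation preserves the law of $T_{x,j}$. Hence the bits in question are independent $\mathrm{Bernoulli}(q_0)$ variables.

Distinct pairs receive distinct bits. So the $D$ edge indicators of $G_2$ are independent with mean $1-(1-q_0)^{2\ell}$, whatever $\mathcal K$ and $G_1$ are. Taking the union with $G_1$ gives mean $q$, and adding $G_3$ raises the mean to $p$ inside $\mathcal K$. The final permutation preserves this property and gives symmetry. ∎

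**Lemma 4.** *W.h.p., Step 3 of Algorithm 2 finds the polynomial $f$ used by Algorithm 1.*

*Proof.* We consider the true shift $\sigma$. By Theorem 1, $|\mathcal W|\ge n^{1-11\theta}$ w.h.p. Condition on $\mathcal K$ and on such a $G_1$.

*Many symbols are written.* Call $x\in X$ *written* if, for every $j$, the set $T_{x,j}$ is nonempty and the position $(x,j,f(x)_j)$ is open. Each of these $\ell$ positions then produces an edge of $G_2$.

For a uniformly random shift, the $\ell$ positions of any fixed $(x,y)$ are all open with probability $(|\mathcal W|(|\mathcal W|-1)/n^2)^\ell$. The chosen shift does at least as well on average over $(x,y)$. Also, $\Pr(T_{x,j}\ne\emptyset)\ge1-e^{-1/(4\ell)}$. The expected number of written symbols is thus $\Omega(Nn^{-22\ell\theta})$.

These events are pairwise independent over $x$. By Chebyshev's inequality, at least $Nn^{-23\ell\theta}$ symbols are written w.h.p.

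*Many symbols survive.* A written symbol uses at most $\ell$ edges of $G_2$ and at most $2\ell$ of the chosen copies. Call it *intact* if none of these edges, and no edge of these copies, is resampled. By (2), this has probability at least $n^{-\theta}$.

The chosen copies are node-disjoint, so two symbols with no name in common depend on disjoint sets of pairs. A name occurs in at most $2\ell n$ addresses. Each symbol therefore shares a name with at most $4\ell^2n$ symbols.

The number of intact symbols thus has conditional mean $\mu\ge Nn^{-24\ell\theta}$ and variance at most $4\ell^2n\mu$. Since $\mu/n\to\infty$, at least $2N/\omega$ symbols are intact w.h.p.

*Few symbols are discarded.* By Lemma 3, $G'$ is $C_0$-sparse. Theorem 1(i) shows that w.h.p. the listing succeeds and $|\Lambda_0|\le n^{1+3\theta}$. Since $D\ge n$, the edges at any one node are independent given $\mathcal K$. So w.h.p. all degrees in $G'$ are at most $2\kappa nq$.

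Step 1 discards at most $2n^{1+3\theta}/\omega^2$ names and nodes. An edge carries at most $2\ell$ positions, so each root is used by at most $4\ell\kappa nq$ intact symbols. The number of intact symbols affected is $O(Nn^{3\theta}/\omega^2)=o(N/\omega)$.

Each edge of $G'$ creates at most $2\omega^4$ joined ordered pairs of names. For fixed $j$, distinct positions have distinct addresses. Hence $\sum_x|Y_{x,j}|=O(N\omega^4)$, and Step 3 discards $O(N/\omega^2)$ symbols.

At least $N/\omega$ points $(x,f(x))$ remain, and list decoding finds $f$. ∎

Lemma 3 proves part (i) of Theorem 2, and Lemma 4 proves the first half of part (ii). It remains to consider the input $G(n,q)$.

Fix in advance a shift $\sigma$, a polynomial $f$ of degree at most $k$, and a relation $\Lambda$ in which every name and every node occurs at most $\omega^2$ times. The number of such triples is at most
$$\exp\big(O((n\omega^2+k)\log n)\big).\tag{6}$$

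For each $x\in X$, let $(w,w')$ be the address of $(x,1,f(x)_1)$. Collect all pairs $\{u,u'\}$ with $(w,u),(w',u')\in\Lambda$. The resulting set $\mathcal P$ has at most $N\omega^4$ pairs, and each pair arises from at most $2\omega^4$ values of $x$.

If the algorithm finds $f$ using this $\Lambda$ and $\sigma$, then at least $t=N/(2\omega^5)$ pairs of $\mathcal P$ are edges. This has probability at most
$$(eN\omega^4q/t)^t=(2e\,\omega^9q)^t\le2^{-t},$$
where we used (1) and $\eta<a$.

We have $N/n=\Omega(n^{2\eta})$ and $k=O(Nn^{-\eta})$. By (1), the exponent in (6) is $o(t)$. A union bound over all triples shows that w.h.p. no polynomial is found. ∎

### C. Proof of Theorem 3

The statement about the model is Lemma 3. By Lemma 4, the true polynomial is found w.h.p. Let $U$ be the set that Step 5 builds from it.

**The set $U$.** We claim that w.h.p.
$$|U|\le Kn^{7\theta},\qquad |U\cap\mathcal K|\ge Kn^{-13\theta}.\tag{7}$$

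Each $u\in U$ is the root of a copy in $G'$ that has the same name as a copy in $G$ rooted in $\mathcal K$. The graph $G\cup G'$ is contained in the union of $G$ with an independent $G(n,q)$, so it is $2\kappa$-sparse given $\mathcal K$. Theorem 1(ii) gives $\mathbb E|U|\le Kn^{6\theta}$, which proves the first bound.

For the second bound, condition on $G_1$. Independently for each $w\in\mathcal W$, with probability at least $(K/n)n^{-\theta}$, the root $u_w$ lies in $\mathcal K$ and no edge of its copy is resampled. Every such root belongs to $U\cap\mathcal K$. Their expected number is at least $Kn^{-12\theta}$, and a Chernoff bound proves (7).

**Uniform concentration.** The set $U$ depends on the observed edges, so we need bounds that hold for all sets at once. Let $\mathbf Z=\mathbf A-\mathbb E[\mathbf A\mid\mathcal K]$. We claim that w.h.p., for all node sets $S,S'$ and with $s=|S|+|S'|$,
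$$|\mathbf 1_S^\top\mathbf Z\mathbf 1_{S'}|=O\Big(\sqrt{q|S||S'|\,s\log n}+s\log n\Big).\tag{8}$$

To see this, take the moment of order $t=2\lceil2s\log n\rceil$. Since $t\le D$, it equals the corresponding moment for fully independent edges. Bernstein's inequality bounds its $t$-th root by $O(\sqrt{tq|S||S'|}+t)$. Markov's inequality then gives failure probability at most $n^{-4s}$ for a fixed pair of sets, and a union bound proves (8).

The same argument with $t=\Theta(\log n)$, together with $Kq\ge n^\eta$, gives w.h.p.
$$\|\mathbf Z\mathbf 1_{\mathcal K}\|_\infty\le\delta K/100.\tag{9}$$
Also $|\mathcal K|=(1+o(1))K$ w.h.p. We assume all these events from now on, and recall that $\delta=\Theta(q)$.

**Approximate recovery.** Take $m=|U\cap\mathcal K|$. Every node $v$ misclassified by $\Phi_m(U)$ satisfies $|(\mathbf Z\mathbf 1_U)_v|\ge\delta m/4$.

Suppose that a set $S$ of $\lceil Kn^{-\eta/2}\rceil$ such nodes all have the same sign of $(\mathbf Z\mathbf 1_U)_v$. By (7),
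$$|\mathbf 1_S^\top\mathbf Z\mathbf 1_U|=\Omega(qK^2n^{-\eta/2-13\theta}).$$
On the other hand, (7) and (8) bound this quantity by
$$O\Big(\sqrt{qK^3n^{14\theta-\eta/2}\log n}+Kn^{7\theta}\log n\Big).$$
These bounds contradict each other, since $qK\ge n^\eta$ and $40\theta<\eta/2$. Thus $\Phi_m(U)$ differs from $\mathcal K$ in $o(K)$ nodes. By (8), it satisfies (3).

Conversely, (8) shows that any $W$ satisfying (3) has
$$\delta|W\cap\mathcal K|^2\ge(0.99-o(1))\,\delta K^2 .$$
Hence $|W\cap\mathcal K|\ge0.99K$ and $|W\triangle\mathcal K|\le K/20$. This holds whichever candidate Step 5 selects.

**Exact recovery.** Let $W$ be any set with $E=|W\triangle\mathcal K|\le K/20$. The sum defining $\Phi_K(W)$ at a node $v$ equals
$$\delta\,|(W\cap\mathcal K)\setminus\{v\}|\,\mathbf 1[v\in\mathcal K]+(\mathbf Z\mathbf 1_{\mathcal K})_v+(\mathbf Z\mathbf 1_{W\setminus\mathcal K})_v-(\mathbf Z\mathbf 1_{\mathcal K\setminus W})_v .$$
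The first term is at least $0.94\,\delta K$ for $v\in\mathcal K$, and is zero otherwise. By (9), a node can be misclassified only if one of the last two terms has magnitude at least $\delta K/5$. In particular, there are no errors if $E=0$.

If $E>0$, divide the errors into four classes according to that term and its sign. If one class contained $\lceil E/8\rceil$ nodes, then (8) would give
$$\delta KE/40=O\big(\sqrt{qE^3\log n}+E\log n\big).$$
This is impossible, because $E\le K$ and $qK\ge n^\eta$.

So each application of $\Phi_K$ at least halves the number of errors, and Step 6 returns $\mathcal K$. ∎

### D. Proof of Proposition 1

Let $P$ be the given law, let $Q=G(n,q)$, and put $\mu=\binom n2q$.

Fix a graph $F$ with $i<D$ edges. Expand the probability that $G=F$ by inclusion–exclusion over sets of additional edges, keeping the sets of size less than $D-i$. The truncated sums agree under $P$ and $Q$. By the Bonferroni inequalities, the two remainders have the same sign, and each has magnitude at most $q^i\mu^{D-i}/(D-i)!$. This quantity therefore bounds $|P(F)-Q(F)|$.

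Moreover, $P(e(G)\ge D)\le\mathbb E_P\binom{e(G)}{D}\le\mu^D/D!$. Summing over $F$, the total variation distance is at most
$$\sum_{i=0}^{D}\frac{\mu^i}{i!}\,\frac{\mu^{D-i}}{(D-i)!}=\frac{(2\mu)^D}{D!}\le\Big(\frac{2e\mu}{D}\Big)^D\le(e/3)^D .$$
∎
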